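# Bayesian Networks without Quantifiers: Universality for PP

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order Bayesian network specifications capture $\mathsf{PP}$ when a structure is accepted if, taken as evidence, it gives a fixed proposition probability above $1/2$. We ask which complexities remain when all quantifiers are removed. With input predicates of arity at most one, only polynomial-time problems remain. With a single binary input predicate, *every* nontrivial language in $\mathsf{PP}$ is polynomial-time many-one equivalent to the class accepted by some quantifier-free specification. Every such language is also equivalent, for some fixed connected graph $H$ and vertex set $U$, to deciding whether most homomorphisms from an input graph to $H$ land in $U$. So, unless $\mathsf P=\mathsf{PP}$, comparing homomorphism counts has no dichotomy between $\mathsf P$ and $\mathsf{PP}$-completeness, although computing the counts does obey a dichotomy.

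## 1 Introduction

Cozman and Mauá [2018a; 2019] built a theory of descriptive complexity for Bayesian networks specified with predicates. A fixed specification receives a finite structure as evidence, and accepts it if a distinguished proposition then has probability above $1/2$. They proved that first-order specifications accept exactly the isomorphism-closed classes in $\mathsf{PP}$. Yet their introductory example, a model of friendship among fans of a writer, contains no quantifier. It is a block model [Holland *et al.*, 1983]: individuals draw hidden labels, and pairs draw their links with probabilities that depend on the labels.

Which complexities can the classes accepted by quantifier-free specifications have? Worst-case bounds for inference in this language are known [Cozman and Mauá, 2018b], but they do not say what individual specifications can do. There is reason to expect a short list. Over a binary vocabulary, the probability of the evidence is a linear combination of weighted homomorphism counts, and such counts obey dichotomy theorems. Likewise, for fixed $k$ and a fixed threshold, deciding whether the satisfaction probability of a $k$-CNF formula exceeds the threshold is in $\mathsf{AC}^0$, $\mathsf{NL}$-complete or $\mathsf{NP}$-complete [Akmal and Williams, 2021; Tantau, 2022].

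We show that the list is as long as it can be. Section 2 defines the specifications and observes that monadic inputs yield only polynomial-time problems. Section 3 develops our tools. In Section 4 we prove that one binary input predicate yields every nontrivial language in $\mathsf{PP}$, up to polynomial-time many-one equivalence. In Section 5 we obtain the same conclusion for a majority version of $H$-colouring, on arbitrary simple graphs. We also show that every nontrivial language in $\mathsf{NP}$ is Turing equivalent to deciding whether two fixed graphs, with loops allowed, receive equally many homomorphisms from an input graph. Two undecidability results follow.

The idea is as follows. A fixed target easily counts the accepting computations of a machine, *provided* the input is a grid. The difficulty lies in all the other inputs, on which the count is an uncontrolled hard problem. A quantifier could recognise the grids, but we have none. We show instead that suitable grids are the zero set of an integer combination of homomorphism counts. Subtracting a large multiple of its square makes the answer negative on every other input.

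The closest earlier results are those of Feder and Vardi [1998]. They showed that certain fragments of existential second-order logic contain every $\mathsf{NP}$ problem up to polynomial-time equivalence, and conjectured the dichotomy for fixed finite targets that was proved by Bulatov [2017] and Zhuk [2020]. Universality has also been obtained with infinite targets [Bodirsky and Grohe, 2008] and, in parameterized complexity, with restricted classes of sources and targets [Roth and Wellnitz, 2020]. Here the targets are finite and fixed, and the input is unrestricted. We know of no earlier universality theorem for comparing counts in this setting.

Section 6 discusses the limits of the construction.

## 2 Specifying Bayesian Networks without Quantifiers

### 2.1 Preliminaries

We use the definitions of Cozman and Mauá [2018a]. A *relational Bayesian network specification* (RELBN) is a directed acyclic graph of predicates. Each root carries a rational probability. Each other predicate $s$ carries a definition $s(\bar x)\Leftrightarrow\phi(\bar x)$, where $\phi$ is a first-order formula in the parents of $s$, with equality but without functions or constants. On a nonempty finite domain, the groundings of the roots are independently true with the given probabilities, and the definitions determine all other groundings.

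A specification $\tau$ contains an *input vocabulary* $\mathcal V$ and two further predicates $A$ and $B$ of arity zero. A $\mathcal V$-structure $\mathfrak A$ supplies a domain, and evidence $\mathbf E$ that fixes every grounding of every predicate in $\mathcal V$. It is *accepted* if $\mathbb P(A=1\mid B=1,\mathbf E)>1/2$, that is, if
$$\Delta(\mathfrak A)=\mathbb P(A=1,B=1,\mathbf E)-\mathbb P(A=0,B=1,\mathbf E)$$
is positive. We reject when the conditioning event has probability zero; this will not occur in our constructions. Write $\mathcal S(\tau)$ for the accepted class. It always belongs to $\mathsf{PP}$.

### 2.2 Quantifier-Free Specifications

A specification is *quantifier-free* if no definition contains a quantifier. Two limitations follow at once. The first is a form of projectivity [Jaeger and Schulte, 2018].

**Proposition 1.** *Let $\tau$ be quantifier-free.*

*(a) Every accepted structure has an accepted extension with one more element.*

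*(b) If all predicates in $\mathcal V$ have arity at most one, then $\mathcal S(\tau)\in\mathsf P$.*

*Proof.* After unfolding the definitions, each grounding $s(\bar d)$ is a Boolean function of root groundings with arguments among $\bar d$. This function does not depend on the rest of the domain. Hence $\Delta(\mathfrak A)$ is the sum of $\Delta(\mathfrak A')$ over all extensions $\mathfrak A'$ by one fixed new element, which gives (a).

For (b), fix the roots of arity zero. This determines all predicates of arity zero, and makes the unary atoms of distinct individuals independent and identically distributed. So $\Delta$ is a sum of constantly many products, each of linearly many rationals from a fixed finite set. ∎

By (a), under this acceptance scheme no quantifier-free specification accepts exactly the structures of even size. We therefore study these specifications up to reductions.

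## 3 A Bit of Homomorphism Counting

**Reductions** We write $\equiv$ for polynomial-time many-one equivalence. A language is *nontrivial* if it and its complement are nonempty. By Ladner's theorem [1975], for every decidable $\mathcal L\notin\mathsf P$ there is a language outside $\mathsf P$ that many-one reduces to $\mathcal L$ and to which $\mathcal L$ does not reduce.

**Dichotomies** Let $\hom(G,H)$ be the number of homomorphisms from $G$ to $H$. For a fixed graph $H$, deciding whether it is positive is in $\mathsf P$ or $\mathsf{NP}$-complete [Hell and Nešetřil, 1990]. Computing it takes polynomial time or is $\#\mathsf P$-hard [Dyer and Greenhill, 2000]. The counting dichotomy extends to nonnegative weights [Bulatov and Grohe, 2005], to relational structures [Bulatov, 2013], and to fixed linear combinations of counts [Chen, 2017]. We study the *sign* of such a combination.

**Sorted Structures** A *signature* $\Omega$ has finitely many sorts and finitely many binary symbols $r:s\to t$, where $s=t$ is allowed. An $\Omega$-structure $X$ consists of disjoint finite sets $X_s$, possibly empty, and a relation $r\subseteq X_s\times X_t$ for each symbol. Its number of elements is $|X|$. Homomorphisms preserve sorts and relations. The product $X\times D$ has sorts $X_s\times D_s$, with relations holding coordinatewise.

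A simple graph $K$ is also a signature, with one sort per vertex and one symbol per edge, oriented arbitrarily. Its structures are the *$K$-coloured graphs*: simple graphs equipped with a homomorphism to $K$.

**Tests** Let $\mathcal R(\Omega)$ be the set of integer linear combinations of the functions $X\mapsto\hom(X,H)$, where $H$ ranges over $\Omega$-structures. A class is *testable* if it is the zero set of a member of $\mathcal R(\Omega)$. For a fixed structure $D$, let $\kappa_D(X)$ be the number of connected components of $X\times D$, ignoring the directions and names of arcs.

The next lemma rests on the product and exponential identities of Lovász [1967].

**Lemma 1.**

*(a) $\mathcal R(\Omega)$ is closed under products and contains $q^{|X|}$ for every integer $q\ge1$.*

*(b) Finite intersections of testable classes are testable.*

*(c) Every equation $a_0+\sum_i a_i\kappa_{D_i}(X)=0$ with integer coefficients defines a testable class.*

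*(d) For $T,F\in\mathcal R(\Omega)$ there is $F^*\in\mathcal R(\Omega)$ that equals $F$ where $T=0$ and is negative elsewhere.*

*Proof.* (a) We have $\hom(X,H\times H')=\hom(X,H)\hom(X,H')$. The target with $q$ elements of each sort and full relations gives $q^{|X|}$.

(b) Add the squares of the tests.

(c) Given $D$, let $H_s=\{0,1\}^{D_s}$. Put $(f,g)$ in the relation $r$ of $H$ when $f(d)=g(d')$ for all $(d,d')$ in the relation $r$ of $D$. A homomorphism $X\to H$ is then a map $X\times D\to\{0,1\}$ that is constant on components. So $2^{\kappa_D}\in\mathcal R(\Omega)$. Rearrange the equation to have nonnegative coefficients on both sides, exponentiate to base 2, and subtract.

(d) Choose positive integers $b,q$ with $|F(X)|<b\,q^{|X|}$ for all $X$. Since $T$ is integer-valued, $F^*=F-b\,q^{|X|}T^2$ works. ∎

Counting components says a good deal about a structure. Below, "function" means total function.

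**Lemma 2.** *Each of the following conditions is expressed by equations as in Lemma 1(c). In items 4–6 we restrict attention to structures in which the symbols involved are functions.*

1. *A linear equation holds among the sizes $|X_s|$.*
2. *The relation $r$ is empty.*
3. *The relation $r$, or its converse, is a function.*
4. *The images of $f_1,\dots,f_k$ together cover $X_t$.*
5. *Two nonempty compositions $f,g:X_s\to X_t$ of symbols are equal.*
6. *A permutation $\sigma$ has exactly one cycle.*

*Proof.* 1. If $D$ is one isolated point of sort $s$, then $\kappa_D=|X_s|$.

2\. For $r:s\to t$, let $D_1$ be a single $r$-arc between two distinct points. Then $X\times D_1$ is the bipartite graph of $r$. It has no edges iff $\kappa_{D_1}=|X_s|+|X_t|$.

3\. Let $D_2$ consist of two $r$-arcs with distinct tails and a common head. Then $\kappa_{D_2}-\kappa_{D_1}$ counts the elements of $X_s$ without an $r$-successor. If there are none, every component of $X\times D_1$ meets the copy of $X_t$. In that case $r$ is a function iff $\kappa_{D_1}=|X_t|$. The converse of $r$ is treated symmetrically.

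4\. Let $D$ have two points of sort $t$, and for each $i$ one more point with an $f_i$-arc to both. Then $\kappa_D$ is $|X_t|$ plus the number of uncovered elements.

5\. Let $D$ consist of two directed paths spelling $f$ and $g$, with a common start and a common end, and otherwise disjoint. Every element of $X\times D$ is connected to the copy of $X_t$ over the end. The components correspond to the classes of the equivalence relation on $X_t$ generated by $f(a)\sim g(a)$. Hence $f=g$ iff $\kappa_D=|X_t|$.

6\. If $D$ is one point with a $\sigma$-loop, then $\kappa_D$ counts the cycles of $\sigma$. ∎

Item 3, applied in both directions, expresses that $r$ is a bijection.

## 4 Quantifier-Free Specifications Are Universal for PP

Together with Proposition 1(b), the next theorem determines, for each vocabulary, whether quantifier-free specifications stay within $\mathsf P$ or reach every nontrivial degree in $\mathsf{PP}$.

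**Theorem 1.** *Let $\mathcal V$ contain a predicate of arity at least two. For every nontrivial $\mathcal L\in\mathsf{PP}$ there is a quantifier-free* RELBN *$\tau$ with input vocabulary $\mathcal V$ such that $\mathcal S(\tau)\equiv\mathcal L$. The predicate $B$ is always true, and every input has positive probability. If $\mathcal V$ consists of one binary predicate $e$, then all arities are at most two, and $e$ and $A$ are the only non-root predicates.*

Ladner's theorem then gives:

**Corollary 1.** *If $\mathsf P\ne\mathsf{PP}$, some quantifier-free specification with one binary input predicate accepts a class that is neither in $\mathsf P$ nor $\mathsf{PP}$-complete. If $\mathsf P\neq\mathsf{NP}$, one accepts an $\mathsf{NP}$-intermediate class.*

We organise the proof around one definition. A pair $T,F\in\mathcal R(\Omega)$, with $W=\{X:T(X)=0\}$, *represents* $\mathcal L$ if:

- $W\in\mathsf P$, and all sorts are nonempty in every member of $W$;
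- $\mathcal L\equiv\{X\in W:F(X)>0\}$, and the reduction from $\mathcal L$ takes all its values in $W$.

### 4.1 Computations on Boards

Describing grids by commuting maps is a standard device from domino problems [Börger *et al.*, 1997]. Lemma 2 lets us impose such a description by counting alone.

**Lemma 3.** *There is a fixed signature over which every nontrivial $\mathcal L\in\mathsf{PP}$ is represented. If $\mathcal L\in\mathsf{NP}$, we can take $F\ge0$ on $W$.*

*Proof.* **Boards.** The sorts are $C$ (cells), $Y$ (positions), and $Z_a$ for each letter $a\in\{\triangleright,0,1,\square\}$. We use the same names for their interpretations. The symbols are
$$h,v:C\to C,\qquad \mathrm{col},\mathrm{row}:C\to Y,\qquad \sigma:Y\to Y,\qquad \iota_a:Z_a\to Y,$$
and four *pointers* from $Z_\triangleright$ to $C$, $Z_0$, $Z_1$ and $Z_\square$. A *board* is a structure satisfying three conditions:

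1. All symbols are functions, $h,v,\sigma$ are bijections, and $\sigma$ has exactly one cycle.
2. $|Z_\triangleright|=1$, $\sum_a|Z_a|=|Y|$, and the images of the $\iota_a$ cover $Y$.
3. $h\circ v=v\circ h$, and
$$\mathrm{col}\circ h=\sigma\circ\mathrm{col},\quad \mathrm{row}\circ h=\mathrm{row},\quad \mathrm{col}\circ v=\mathrm{col},\quad \mathrm{row}\circ v=\sigma\circ\mathrm{row}.$$

By Lemmas 1 and 2, the class $W$ of boards is the zero set of some $T$. It is clearly in $\mathsf P$, and the pointers ensure that no sort is empty.

In a board, identify $Y$ with $\mathbb Z_m$ so that $\sigma$ adds one and $0$ is the image of $\iota_\triangleright$. By condition 2, each position $i$ has a unique letter $w_i$, and $\triangleright$ occurs only at $0$. The word $w$ contains $\square$, so it begins with $\triangleright z\square$ for a unique binary string $z$.

Give each cell the coordinates $(\mathrm{col},\mathrm{row})$. For a cell $o$ with coordinates $(0,0)$, its *block* is $\{h^iv^j(o):0\le i,j<m\}$. A cell $c$ with coordinates $(i,j)$ lies in exactly one block, that of $h^{-i}v^{-j}(c)$. So the cells split into $d\geq1$ blocks, each an $m\times m$ grid under $h$ and $v$. The remaining $h$-arcs lead from column $m-1$ to column $0$, and the remaining $v$-arcs from row $m-1$ to row $0$.

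**The machine.** Choose a polynomial $p$ and a polynomial-time predicate $V$ such that $z\in\mathcal L$ iff $V(z,\rho)$ holds for more than half of all $\rho\in\{0,1\}^{p(|z|)}$. For the $\mathsf{NP}$ statement, replace "more than half" by "at least one".

Take a deterministic machine $M$ with one tape of three tracks, whose cells are $0,1,2,\dots$ and whose head starts at $0$. Initially the first track begins with $\triangleright z\square$, the second holds arbitrary bits called *coins*, and the third is blank. The machine copies $z$ and the first $p(|z|)$ coins to the third track, and evaluates $V$ by the standard oblivious simulation [Arora and Barak, 2009]. It ignores the first track after the first $\square$.

Thus $M$ halts after a number of steps $\theta(z)\ge p(|z|)$ that is independent of the coins, polynomially bounded, and computable in polynomial time. After halting, it repeats its configuration.

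A *tableau symbol* records the contents of a tape cell, together with the state if the head is there. A local rule $\delta(\gamma_-,\gamma,\gamma_+)$ gives the next symbol of a cell from the current symbols of the cell and its neighbours. We write $\#$ for a missing neighbour, treated as a cell without the head, and define $\delta$ arbitrarily on impossible triples.

**The targets.** Define $H_{\rm acc}$ as follows. Each sort $Z_a$ has one element, which $\iota_a$ relates only to the letter $a$. The sort $Y$ consists of the four letters. The relations for $\sigma$ and the pointers are full.

The sort $C$ consists of tuples $u=(a,b,\gamma_-,\gamma,\gamma_+)$, where $a,b$ are letters, $\gamma$ is a tableau symbol, and $\gamma_\pm$ are tableau symbols or $\#$. When $b=\triangleright$, we require that $\gamma$ has $a$ on its first track and a blank third track, and that it holds the initial state if $a=\triangleright$ and no state otherwise.

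The relations col and row relate $u$ to $a$ and to $b$, respectively. For a second tuple $u'$ with primed entries:

- $h(u,u')$ holds if $a'\ne\triangleright$ and $(\gamma,\gamma_+)=(\gamma'_-,\gamma')$, or if $a'=\triangleright$ and $\gamma_+=\gamma'_-=\#$.
- $v(u,u')$ holds if $b'\ne\triangleright$ and $\gamma'=\delta(\gamma_-,\gamma,\gamma_+)$, or if $b'=\triangleright$ and $\gamma$ holds no state other than the accepting one.

Define $H_{\rm rej}$ in the same way, using the rejecting state.

**Counting.** A homomorphism from a board $X$ to $H_{\rm acc}$ must send position $i$ to $w_i$. Hence a cell with coordinates $(i,j)$ receives $a=w_i$ and $b=w_j$. An arc entering column $0$ by $h$, or row $0$ by $v$, therefore imposes only separate conditions on its two ends. So the blocks are labelled independently, under identical conditions.

Within a block, the $h$-conditions make $\gamma_\pm$ the symbols of the neighbouring cells. Row $0$ is the initial configuration on $w$, with $m$ arbitrary coins. Inductively, row $j$ is the configuration at time $j$; the head is then at a position at most $j$, so it stays in the block. The condition on the top row says that $M$ has accepted.

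Let $\alpha$ and $\beta$ count the coin strings in $\{0,1\}^m$ that $M$ accepts and rejects, respectively, within $m-1$ steps. We have shown that
$$\hom(X,H_{\rm acc})=\alpha^d,\qquad \hom(X,H_{\rm rej})=\beta^d .$$
Put $F=\hom(\cdot,H_{\rm acc})-\hom(\cdot,H_{\rm rej})$, or $F=\hom(\cdot,H_{\rm acc})$ for the $\mathsf{NP}$ statement. If $m\le\theta(z)$, then $\alpha=\beta=0$. So in both cases, on boards,
$$F(X)>0\iff m>\theta(z)\text{ and }z\in\mathcal L .$$
This reduces $\{X\in W:F(X)>0\}$ to $\mathcal L$. Conversely, given $z$, build the board with $C=\mathbb Z_m^2$ and $w=\triangleright z\square01\square\cdots\square$, where $m=\max(\theta(z)+1,|z|+4)$. ∎

### 4.2 Bipartite Graphs

**Lemma 4.** *Lemma 3 holds with a fixed complete bipartite graph $K$ as the signature.*

*Proof.* For each symbol $r:s\to t$ introduce three sorts $r_1,r_2,r_3$. One side of $K$ consists of the old sorts and the sorts $r_2$. The other consists of the sorts $r_1$ and $r_3$.

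For an old structure $X$, define its *subdivision* $X^\circ$. Every $a\in X_s$ gets copies $a_1,a_2,a_3$ in the sorts $r_1,r_2,r_3$, and a path $a\,a_1a_2a_3$. Join $a_3$ to $b\in X_t$ exactly when $r(a,b)$ holds.

A $K$-coloured graph is a subdivision iff certain of its relations are bijections and certain others are empty. This is testable by Lemma 2. Also $\hom(X^\circ,H^\circ)=\hom(X,H)$: the image of $a$ forces the images of its copies, and the last edge then enforces $r$.

Replace each target $H$ in $T$ and $F$ by $H^\circ$, and combine the new $T$ with the test for subdivisions by Lemma 1(b). Passing between $X$ and $X^\circ$ takes polynomial time, and all sorts remain nonempty on $W$. ∎

### 4.3 The Specification

A specification must assign probability to everything that a pair of individuals can do, including outcomes that play no part in a homomorphism count. These extra outcomes could make the accepted class harder than $\mathcal L$. We avoid this by giving the positive and the negative terms different extra outcomes.

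*Proof of Theorem 1.* First let $\mathcal V=\{e\}$ with $e$ binary. Take $K,T,F$ from Lemma 4 and $F^*$ from Lemma 1(d). Write
$$F^*=\sum_{k=1}^{\ell}\varepsilon_k\hom(\cdot,H_k),\qquad\varepsilon_k\in\{+1,-1\}.$$
By adding and subtracting a term, we may assume that $+\hom(\cdot,K)$ occurs, where $K$ is coloured by the identity. Note that $F^*<0$ on every graph that omits a colour.

Call the sides of $K$ side 0 and side 1, and fix a linear order on the colours. Choose $Q$ so that, for every $k$, the vertices of $H_k$ of colour $s$ can be identified with some of the *labels* $(s,1),\dots,(s,Q)$.

**Random choices.** The specification makes these independent uniform choices:

- an index $k\in\{1,\dots,\ell\}$;
- a label $\lambda(x)\in V(K)\times\{1,\dots,Q\}$ for each individual $x$;
- a number $u(x,y)\in\{1,2,3\}$ for each ordered pair.

A uniform choice among $b$ options is implemented by roots with probabilities $1/b,1/(b-1),\dots,1/2$. The first true root selects the option, and the last option is selected if none is true. Let $c(x)$ be the colour in $\lambda(x)$, and call $x$ *live* if $\lambda(x)\in V(H_k)$.

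**Definitions.** Let $B$ be a root with probability one. There is one more fair coin of arity zero. If it shows heads, $A$ and all $e(x,y)$ copy fresh fair coins. This gives every input positive probability and contributes zero to $\Delta$. If it shows tails, $A$ holds iff $\varepsilon_k=+1$, and $e$ is defined as follows.

- $e(x,x)$ holds iff $c(x)$ is on side 1.
- For distinct $x,y$ with colours on the same side, $e(x,y)$ holds iff $c(x)<c(y)$.
- Let $c(x)$ be on side 0 and $c(y)$ on side 1; call $(x,y)$ a *cross pair*.
  - If both are live and $u(x,y)=1$, the pair is *empty*: it has neither arc.
  - If both are live, $u(x,y)=2$, and their labels are adjacent in $H_k$, the pair is *double*: it has both arcs.
  - Otherwise the pair is *forward* (only $e(x,y)$) if $\varepsilon_k=+1$, and *backward* (only $e(y,x)$) if $\varepsilon_k=-1$.

The definition of $e(x,y)$ is a Boolean combination of $x=y$ and root atoms in $x,y$. So the specification has the required form. If $P_k(\mathfrak A)$ is the probability of the evidence given tails and $k$, then
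$$\Delta(\mathfrak A)=\frac1{2\ell}\sum_k\varepsilon_kP_k(\mathfrak A).$$

**The accepted class.** In an input $\mathfrak A$, the loops determine the two sides, and hence the cross pairs and their types. Call a colouring of the domain *admissible* if it agrees with the loops and with the arcs within each side, according to the first two rules.

An admissible colouring exists iff, on each side, the arcs between distinct elements form a strict weak order with at most as many levels as that side has colours. If both sides attain this number of levels, the admissible colouring is unique and uses every colour. Otherwise every admissible colouring omits a colour. All of this can be checked in polynomial time.

Consider the first of the following cases that applies.

1. *There is no admissible colouring.* Then every $P_k$ vanishes, and $\mathfrak A$ is rejected.
2. *Some cross pair is backward.* Then $P_k=0$ whenever $\varepsilon_k=+1$, and $\mathfrak A$ is rejected.
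3. *Some cross pair is forward.* Then $P_k=0$ whenever $\varepsilon_k=-1$. For the term $+\hom(\cdot,K)$, take an admissible colouring and live labels. Each cross pair is then empty, double or forward with probability $1/3$ each, so this $P_k$ is positive. Thus $\mathfrak A$ is accepted.
4. *One side is empty.* Then $P_k$ does not depend on $k$. Since $\sum_k\varepsilon_k=F^*(\emptyset)<0$, the input is rejected.
5. *Both sides are nonempty, and every cross pair is empty or double.* Let the sides have sizes $n_0,n_1$, and let $G$ be the graph of double pairs. A labelling can produce $\mathfrak A$ iff its colouring is admissible, every individual is live, and it maps edges of $G$ to edges of $H_k$. Each cross pair then contributes a factor $1/3$. Hence
$$\Delta(\mathfrak A)=\frac{3^{-n_0n_1}}{2\ell\,(|V(K)|\,Q)^{n_0+n_1}}\sum_{c\text{ admissible}}F^*(G,c).$$
This is positive iff there is an admissible $c$ that uses every colour, with $(G,c)\in W$ and $F(G,c)>0$.

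The five cases reduce $\mathcal S(\tau)$ to $\mathcal L$. Conversely, turn a coloured graph in $W$ into a structure by adding loops and arcs according to the first two rules, and making its edges double pairs. This structure falls under case 5 and is accepted iff $F>0$ on the graph. So $\mathcal L$ reduces to $\mathcal S(\tau)$.

**Other vocabularies.** Let $r\in\mathcal V$ have arity $a\ge2$, and make $e$ an auxiliary predicate. Let $r(x_1,\dots,x_a)$ copy $e(x_1,x_2)$ when $x_2=\dots=x_a$, and a fresh fair coin otherwise. Make all other input predicates fair roots. The evidence determines $e$, and $\Delta$ is only multiplied by a positive factor. ∎

## 5 Moving to Uncoloured Graphs

The phenomenon survives when only the edges of the input impose constraints and there are no weights or colours. In this section inputs are arbitrary nonempty simple graphs. For a fixed graph $H$ and $U\subseteq V(H)$, define
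$$\mathrm{Maj}(H,U)=\{G:\ 2\hom(G,H[U])>\hom(G,H)\}.$$
The question is whether a uniformly random $H$-colouring of $G$ is more likely than not to use only colours in $U$.

**Theorem 2.** *For every nontrivial $\mathcal L\in\mathsf{PP}$ there are a connected simple graph $H$ and a set $U\subseteq V(H)$ with $\mathrm{Maj}(H,U)\equiv\mathcal L$.*

**Theorem 3.** *For every nontrivial $\mathcal L\in\mathsf{NP}$ there are graphs $H_1,H_2$, with loops allowed, such that $\hom(G,H_1)\ge\hom(G,H_2)$ for all $G$, and deciding whether equality holds is polynomial-time Turing equivalent to $\mathcal L$.*

For instance, there are two fixed graphs for which this equality test is equivalent to graph isomorphism, and two for which it is equivalent to integer factoring.

We remove the colours by attaching a gadget that forces them, a familiar method for graph homomorphisms [Hell and Nešetřil, 2004]. Let $s_1,\dots,s_q$ be the vertices of the graph $K$ of Lemma 4, and put $N=6q+13$. Let $\Pi$ be the graph on $\mathbb Z_N$ in which two vertices are adjacent when their cyclic distance is 1 or 2. Define
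$$S_i=\{i,\ 2i+q+4\}\qquad(1\le i\le q).$$
These pairs are disjoint. The two members of $S_i$ have cyclic distance $q+4+i\ge5$, so they are nonadjacent and have no common neighbour in $\Pi$.

For a $K$-coloured graph $G$, form $\widehat G$ by adding a disjoint copy of $\Pi$ and joining each vertex of colour $s_i$ to both members of $S_i$. Then $\widehat G$ is connected and has a natural $\widehat K$-colouring.

**Lemma 5.** *If $G$ uses every colour, the natural colouring is the only homomorphism $\widehat G\to\widehat K$.*

*Proof.* No $s_i$ lies in a triangle of $\widehat K$, whereas every vertex of $\Pi$ lies in a triangle of $\Pi$. So a homomorphism restricts to an endomorphism $g$ of $\Pi$.

A proper 3-colouring of $\Pi$ would have period 3, which is impossible since $N\equiv1\pmod3$. After deleting $0$, colouring $1,\dots,N-1$ by their residues modulo 3 is proper. By symmetry, deleting any vertex leaves a 3-colourable graph. Hence $g$ is onto, and so is an automorphism. Edges at distance 1 lie in two triangles and edges at distance 2 in one, so $g$ is a rotation or a reflection.

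A vertex of colour $s_i$ must map to a common neighbour of the pair $g(S_i)$. There is none in $\Pi$, so the image is some $s_j$ with $S_j=g(S_i)$. Comparing distances gives $j=i$.

Thus $g$ preserves every $S_i$. Since $N$ is odd, a rotation that does so is the identity. A reflection $x\mapsto a-x$ would have to swap the members of each $S_i$. That requires $a\equiv3i+q+4\pmod N$ for both $i=1$ and $i=2$, which is impossible. ∎

**Forgetting the Colours** Among $\widehat K$-coloured graphs, those of the form $\widehat G$ are testable. We require that each colour in $\Pi$ occurs exactly once, and that the relation along each edge of $\Pi$, and from each $s_i$ to each member of $S_i$, is a function. For colour-preserving homomorphisms, $\hom(\widehat G,\widehat H)=\hom(G,H)$. So, as in Lemma 4, we obtain a pair $T,F\in\mathcal R(\widehat K)$ that represents $\mathcal L$. Its class $W$ consists of the graphs $\widehat G$ with $G$ in the former class.

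Call an uncoloured graph *good* if some $\widehat K$-colouring puts it in $W$. A good graph is connected and, by Lemma 5, has exactly one $\widehat K$-colouring. Goodness can be decided, and the colouring found, in polynomial time: try every placement of the fixed graph $\Pi$, read the other colours from the adjacencies to it, and check membership in $W$. Let $\mathcal Y$ be the set of good graphs whose colouring has $F>0$. Then $\mathcal Y\equiv\mathcal L$, and the reduction from $\mathcal L$ produces only good graphs.

For $R\in\mathcal R(\widehat K)$ and an uncoloured graph $G$, put
$$R^\flat(G)=\sum_{c:\,G\to\widehat K}R(G,c).$$
If $R=\hom(\cdot,H)$, then $R^\flat$ counts all homomorphisms to the uncoloured graph $H$, because each of them induces exactly one $c$. So every $R^\flat$ is an integer combination of ordinary homomorphism counts into simple graphs.

*Proof of Theorem 2.* Take $F^*$ from Lemma 1(d). If $G$ is good, the sum $(F^*)^\flat(G)$ has a single term, equal to $F$. Otherwise all its terms are negative, or it has none. Hence $(F^*)^\flat(G)>0$ iff $G\in\mathcal Y$.

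Collect the positive and the negative terms, with multiplicities, into disjoint unions $H_+$ and $H_-$. Write $h_\pm=\hom(G,H_\pm)$. Counts from a connected graph add over disjoint unions of targets, so
$$\mathcal Y=\{G\text{ connected}:h_+>h_-\}.\tag{1}$$

Let $H_0$ consist of three copies of $H_+$ and one of $H_-$, and let $U$ be the vertex set of two of the copies of $H_+$. Graphs with no homomorphism to $H_0$ belong to neither $\mathcal Y$ nor $\mathrm{Maj}(H_0,U)$. For any other connected $G$, the fraction of homomorphisms that land in $U$ is
$$\frac{2h_+}{3h_++h_-}.$$
This is at most $2/3$, and it exceeds $1/2$ iff $h_+>h_-$. For a disconnected graph the fractions of the components multiply, giving at most $4/9$. Thus $\mathrm{Maj}(H_0,U)=\mathcal Y$.

It remains to make the target connected. Join the components of $H_0$ by new paths, each with at least two inner vertices. Since $\widehat K$ is connected, we can choose these paths so that the $\widehat K$-colouring of $H_0$ extends to the resulting graph $H$. The subgraph induced on $U$ is unchanged, and the total number of homomorphisms cannot decrease. So $\mathrm{Maj}(H,U)\subseteq\mathcal Y$.

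Conversely, consider a homomorphism from a good graph to $H$. New vertices lie in no triangle, so $\Pi$ maps into $H_0$. It does so injectively, by Lemma 5. Every other vertex of the good graph has two neighbours in $\Pi$, while a new vertex has at most one neighbour in $H_0$. Hence no new vertex is used. The counts on good graphs are unchanged, and $\mathrm{Maj}(H,U)=\mathcal Y$. ∎

*Proof of Theorem 3.* Use the representation with $F\ge0$ on $W$, and put
$$\Psi(G)=\bigl(\hom(G,\widehat K)-1\bigr)^2+(T^2+F^2)^\flat(G).$$
This is an integer combination of homomorphism counts, the constant 1 being the count for a single looped vertex. It is nonnegative, and it vanishes iff $G$ is good and $G\notin\mathcal Y$.

Let $H_1$ and $H_2$ be the disjoint unions of the positive and of the negative terms, each with one more isolated looped vertex. For connected $G$,
$$\hom(G,H_1)-\hom(G,H_2)=\Psi(G),\qquad\hom(G,H_2)\ge1 .$$
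Multiplying over components gives the inequality for all $G$. Equality holds iff every component is good and outside $\mathcal Y$. This is decidable in polynomial time with an oracle for $\mathcal L$. On good graphs, equality is just non-membership in $\mathcal Y$, which gives the reverse reduction. ∎

Inequalities between homomorphism counts are known to be undecidable when the *sources* are fixed and the target varies [Ioannidis and Ramakrishnan, 1995; Hatami and Norin, 2011]. The latter proof also uses a large penalty that vanishes on the intended structures. Our constructions give a counterpart for fixed targets.

**Corollary 2.** *The following problems are undecidable:*

*(a) given two simple graphs $H_+,H_-$, whether $\hom(G,H_+)\le\hom(G,H_-)$ for all $G$;*

*(b) given two quantifier-free specifications with one binary input predicate, whether they accept the same structures.*

*Proof.* Given a Turing machine, let $\mathcal L$ consist of the strings $z$ such that the machine halts on empty input within $|z|$ steps. The targets and the specification are computable from the machine. Nontriviality of $\mathcal L$ was needed only for the reductions, so in all cases $F$ is positive somewhere on $W$ iff $\mathcal L\neq\emptyset$.

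The inequality in (a) holds for all graphs iff it holds for connected graphs. By (1), this happens iff $\mathcal L=\emptyset$.

For (b), the structures accepted in case 3 of the proof of Theorem 1 do not depend on $\mathcal L$, because $K$ does not. Further structures are accepted iff $\mathcal L\ne\emptyset$. Compare with the specification built from the empty language. ∎

## 6 Conclusion: Is There a Robust Dichotomy?

Removing quantifiers from Bayesian network specifications loses properties as simple as the parity of the domain. Given one binary input predicate, it loses no nontrivial degree of $\mathsf{PP}$. In the setting of Feder and Vardi, passing from logic to a fixed finite target is what produces a dichotomy. For majority problems, a fixed connected graph and a subset of its vertices are already as general as probabilistic polynomial time.

Our constructions depend on exact cancellation, and the posterior probabilities may be exponentially close to $1/2$. We do not know whether a dichotomy returns for specifications whose posterior is bounded away from $1/2$ on every input. The specification of Theorem 1 is also a mixture of block models in which the two arcs of a pair are dependent. We leave open whether mixtures of undirected block models, with independent edges given the labels, are universal as well.

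## References

[Akmal and Williams, 2021] S. Akmal and R. Williams. MAJORITY-3SAT (and related problems) in polynomial time. In *FOCS*, 2021.

[Arora and Barak, 2009] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[Bodirsky and Grohe, 2008] M. Bodirsky and M. Grohe. Non-dichotomies in constraint satisfaction complexity. In *ICALP*, 2008.

[Börger *et al.*, 1997] E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[Bulatov, 2013] A. Bulatov. The complexity of the counting constraint satisfaction problem. *Journal of the ACM*, 60(5), 2013.

[Bulatov, 2017] A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *FOCS*, 2017.

[Bulatov and Grohe, 2005] A. Bulatov and M. Grohe. The complexity of partition functions. *Theoretical Computer Science*, 348, 2005.

[Chen, 2017] H. Chen. Homomorphisms are indeed a good basis for counting: Three fixed-template dichotomy theorems, for the price of one. arXiv:1710.00234, 2017.

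[Cozman and Mauá, 2018a] F. G. Cozman and D. D. Mauá. The finite model theory of Bayesian networks: Descriptive complexity. In *IJCAI*, pages 5229–5233, 2018.

[Cozman and Mauá, 2018b] F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262, 2018.

[Cozman and Mauá, 2019] F. G. Cozman and D. D. Mauá. The finite model theory of Bayesian network specifications: Descriptive complexity and zero/one laws. *International Journal of Approximate Reasoning*, 110, 2019.

[Dyer and Greenhill, 2000] M. Dyer and C. Greenhill. The complexity of counting graph homomorphisms. *Random Structures and Algorithms*, 17, 2000.

[Feder and Vardi, 1998] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28, 1998.

[Hatami and Norin, 2011] H. Hatami and S. Norin. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS*, 24, 2011.

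[Hell and Nešetřil, 1990] P. Hell and J. Nešetřil. On the complexity of H-coloring. *Journal of Combinatorial Theory B*, 48, 1990.

[Hell and Nešetřil, 2004] P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

[Holland *et al.*, 1983] P. W. Holland, K. B. Laskey, and S. Leinhardt. Stochastic blockmodels: First steps. *Social Networks*, 5, 1983.

[Ioannidis and Ramakrishnan, 1995] Y. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems*, 20, 1995.

[Jaeger and Schulte, 2018] M. Jaeger and O. Schulte. Inference, learning, and population size: Projectivity for SRL models. In *StarAI Workshop*, 2018.

[Ladner, 1975] R. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM*, 22, 1975.

[Lovász, 1967] L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 1967.

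[Roth and Wellnitz, 2020] M. Roth and P. Wellnitz. Counting and finding homomorphisms is universal for parameterized complexity theory. In *SODA*, 2020.

[Tantau, 2022] T. Tantau. On the satisfaction probability of k-CNF formulas. In *CCC*, 2022.

[Zhuk, 2020] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67, 2020.
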